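# Leverage scores determine the typical ℓ₁-recovery limit of incoherent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector $x\in\mathbb R^N$ is to be recovered from $y=Dx\in\mathbb R^M$ by $\ell_1$-minimization. The dictionary $D$ is fixed, its columns are divided into blocks, and each block has its own density of non-zero entries. For deterministic $D$, the limit of typical recovery has been located only in the homogeneous situation, where it is the Donoho–Tanner curve. We determine this limit for every density profile and every dictionary that is incoherent and homogeneous within each block. It is given by an explicit variational formula in the leverage scores of the blockwise rescaled dictionary. At uniform density, we show that no incoherent dictionary exceeds the Donoho–Tanner curve, and that attaining the curve requires equal leverage scores. For concatenations of orthonormal bases, random or deterministic, the formula proves the replica prediction of Kabashima, Vehkaperä and Chatterjee for three or more bases and corrects it for two. Such concatenations are also optimal in the whole class when it is not known which block carries which density.

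## 1. Introduction

Signals in audio, imaging and communication often have short expansions in a redundant family of waveforms. Finding such an expansion means solving an underdetermined system

$$y=Dx,\qquad D\in\mathbb R^{M\times N},\tag{1}$$

for a sparse vector $x$. The usual method selects the solution of least $\ell_1$-norm. When $M$ and $N$ grow proportionally, one wants to know the density of non-zero entries up to which this typically works, and how that density depends on $D$.

For Gaussian matrices the answer is the Donoho–Tanner curve [2, 3]. The same curve was observed for many other ensembles [4] and proved for matrices with independent entries [5, 6]. Universality of iterative algorithms was then established for nearly deterministic matrices [7–9]. The strongest result on exact recovery that we know is due to Chen, Zhang, Ji, Dong and Liu [10]. They obtain the Donoho–Tanner curve for a uniformly random support whenever the projection onto the row space of $D$ is close to $(M/N)I$ in a columnwise $\ell_4$ sense.

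This universality has limits. Kabashima, Vehkaperä and Chatterjee [1] (see also [11]) predicted by the replica method that a concatenation of Haar orthogonal matrices does better than the curve when its blocks carry different densities. The sharp demixing theorems of McCoy and Tropp [12] do not decide this, because they concern programs that are given the norms of individual components. In the other direction, spatial coupling, which greatly helps Bayesian recovery, was observed not to help $\ell_1$-recovery [13, 14]. These findings leave open the question raised in [1]: what is the recovery limit as a function of the dictionary?

We answer it for incoherent dictionaries with finitely many homogeneous blocks (Theorem 1). The dictionary enters only through the function $\ln\det(D\Lambda D^{\rm T})$ of a diagonal matrix $\Lambda$. We then identify exactly when the Donoho–Tanner curve is attained (Theorem 2), settle the prediction of [1] (Theorem 3), and prove that concatenated orthogonal matrices are a minimax choice (Theorem 4).

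Several ingredients are borrowed. Self-consistent diagonal rescaling comes from the adaptive TAP method [15], and divergence-free iteration from orthogonal AMP [16]. The plan of treating both sides of the transition by a finite iteration, and of reaching exact recovery through a minimal residual and a thinned support, follows [10]. The new elements are the analysis of the iteration for inhomogeneous matrices, the variational criterion that makes its two sides meet, and the extremal theorems.

Section 2 describes the setting. Section 3 states and proves the formula, Section 4 applies it, and Section 5 summarizes. Two lemmas are proved in the appendices.

## 2. Problem setting

We consider a sequence of deterministic matrices $D$ of rank $M$, with $N\to\infty$, and write $V$ for the row space. The columns form a fixed number $T$ of blocks. Column $i$ lies in block $t(i)$, and block $t$ contains a fraction of the columns tending to $\nu_t>0$. We write $[a_t]$ for the diagonal matrix with entries $a_{t(i)}$.

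The signs $s_i\in\{0,\pm1\}$ of the original vector $x^0$ are independent, with $\mathbb P(s_i=\pm1)=\rho_{t(i)}/2$ and $0\le\rho_t<1$. The magnitudes of its non-zero entries are arbitrary. Recovery *succeeds* if $x^0$ is the unique minimizer of $\|x\|_1$ subject to $Dx=Dx^0$, and *fails* if it is not a minimizer. Put

$$\ell_s(h)=\sum_{s_i\ne0}s_ih_i+\sum_{s_i=0}|h_i| .$$

This is the directional derivative of the norm at $x^0$. Hence recovery succeeds if $\ell_s>0$ on $\ker D\setminus\{0\}$, and fails if $\ell_s(h)<0$ for some $h\in\ker D$.

For $\lambda\in(0,\infty)^T$ and $\Lambda=[\lambda_t]$, let

$$G^\lambda=D^{\rm T}(D\Lambda D^{\rm T})^{-1}D,\qquad P^\lambda=\Lambda^{1/2}G^\lambda\Lambda^{1/2}.$$

The matrix $P^\lambda$ is the orthogonal projection onto the row space of $D\Lambda^{1/2}$. Its diagonal entries are the *leverage scores* of that matrix. We write $P$ when $\Lambda=I$.

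A sequence of possibly random $N\times N$ matrices $X$ is *diffuse* if the operator norms are bounded by a constant and $\mathbb E\sum_{i,j}X_{ij}^4=o(N)$. We call $D$ *regular* if the following hold.

- **(A1)** For every $\lambda$ there are numbers $R_t(\lambda)$ such that $P^\lambda-[R_t(\lambda)]$ is diffuse.
- **(A2)** $\min_iP_{ii}\ge c_0>0$ and $\max_i\sum_{j\ne i}P_{ij}^4=O(1/N)$.

Since $G^\lambda\succeq P/\max_s\lambda_s$, we have $R_t(\lambda)\ge c_0\lambda_t/\max_s\lambda_s$. Also,

$$\nu_tR_t(\lambda)=\lim_{N\to\infty} N^{-1}\lambda_t\,\partial_{\lambda_t}\ln\det(D\Lambda D^{\rm T}).\tag{2}$$

The class contains three kinds of examples.

*Unions of bases.* Let $D=[O_1\ \cdots\ O_T]$ with orthogonal blocks, and suppose that $\max_i\sum_{j\ne i}(D^{\rm T}D)_{ij}^4=O(1/N)$. Then $D\Lambda D^{\rm T}$ is scalar, and $D$ is regular with $R_t=\lambda_t/\sum_s\lambda_s$. This covers mutually unbiased bases, such as an identity–Hadamard pair, and almost surely covers independent Haar bases.

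*Blockwise rotations.* Take any dictionary whose average leverage score in each block is bounded below, and multiply each block on the right by an independent Haar matrix. The off-diagonal part of each column of $P^\lambda$ is then rotationally invariant within each block, and each diagonal entry is a quadratic form in a uniform unit vector. By concentration on the sphere, the result is almost surely regular along any subsequence on which the block averages converge. Gaussian matrices with a blockwise variance profile, including spatially coupled ones, have this invariance. Blockwise weighted $\ell_1$-minimization is included by rescaling the columns.

*Flat dictionaries.* The real matrices of [10] are regular with $T=1$.

## 3. Variational approach

### 3.1. Variational formulation

Let $\xi$ be a standard normal variable with density $\varphi$ and upper tail $\mathrm Q$. Let $s$ be an independent sign of density $\rho$. For $\sigma=1/\tau\in[0,\infty]$, put $w_\sigma=s$ if $s\neq0$, and otherwise let $w_\sigma$ be $\sigma\xi$ clipped to $[-1,1]$. Define

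$$q=\mathbb Ew_\sigma^2,\qquad \omega=\mathbb E\,\xi w_\sigma,\qquad e=q-\omega^2,\qquad r=\rho+2(1-\rho)\mathrm Q(\tau).$$

Integration by parts gives $\omega=(1-r)\sigma$, and differentiation gives $dq=2\sigma\,d\omega$. Both $q$ and $r$ increase from $\rho$ to $1$ with $\sigma$. Regarding $e=e_\rho(q)$ as a function on $[\rho,1]$, we obtain

$$e_\rho(\rho)=\rho,\qquad e_\rho'=r,\qquad e_\rho''=\Big(2\int_0^1x^2\exp\big(\tau^2(1-x^2)/2\big)\,dx\Big)^{-1}.\tag{3}$$

Thus $e_\rho$ is strictly convex, and $e_\rho''$ increases from $0$ to $3/2$. Set

$$\psi_\rho(R)=\max_{\rho\le q\le1}\{Rq-e_\rho(q)\},\qquad \Psi_\rho(R)=\psi_\rho(R)/R .$$

For $\rho<R<1$ the maximum is attained where $r=R$, and

$$\psi_\rho(R)=(1-R)(\sigma\omega-q)=(1-R)\Big(\frac{2(1-\rho)\varphi(\tau)}{\tau}-R\Big).\tag{4}$$

For $R\le\rho$ we have $\psi_\rho(R)=-\rho(1-R)$, and $\psi_\rho(1)=2(1-\rho)^2/\pi$.

These expressions show that $\psi_\rho(R)$ is continuous and strictly decreasing in $\rho$, and that $-1\le\psi_\rho(R)\le R$. The function $\Psi_\rho$ is nondecreasing, and $\Psi_0>0$ on $(0,1]$. For $0<\alpha<1$, the equation $\Psi_\rho(\alpha)=0$ reads

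$$\alpha=\rho+2(1-\rho)\mathrm Q(\tau),\qquad \alpha\tau=2(1-\rho)\varphi(\tau).$$

This is the Donoho–Tanner curve, which we denote by $\rho=\rho_{\rm DT}(\alpha)$.

For a regular dictionary and a profile $\boldsymbol\rho=(\rho_t)$, define

$$F(\lambda)=\sum_t\nu_t\lambda_t\Psi_{\rho_t}(R_t(\lambda)),\qquad \Phi_D(\boldsymbol\rho)=\inf_\lambda\frac{F(\lambda)}{\sum_t\nu_t\lambda_t}.\tag{5}$$

**Theorem 1.** *Let $D$ be regular.*

1. *If $\Phi_D(\boldsymbol\rho)>0$, recovery succeeds with probability tending to one.*
2. *If $\Phi_D(\boldsymbol\rho)<0$, recovery fails with probability tending to one.*
3. *For $\boldsymbol\rho\ne0$, the function $\mu\mapsto\Phi_D(\mu\boldsymbol\rho)$ is nonincreasing and has at most one zero.*

The proof occupies the rest of this section.

### 3.2. Gaussian approximation for diffuse matrices

Let $g\sim\mathcal N(0,I_N)$. We realize each sign $s_i$ as an odd step function of $g_i$. Consider the iteration

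$$z^0=0,\qquad \zeta_i^k=f_{ik}(z_i^k,g_i),\qquad z^{k+1}=B\zeta^k .\tag{6}$$

**Lemma 1.** *Let $B$ be deterministic and diffuse. Let the $f_{ik}$ be smooth odd functions on $\mathbb R^2$ whose first and second derivatives are bounded uniformly in $i$ and $N$. Suppose that $\mathbb E\,\partial_zf_{ik}(z_i^k,g_i)=0$. For fixed $k$, the vectors $z^k$ and $\zeta^k$ are odd Lipschitz functions of $g$, with constants independent of $N$, and the following hold.*

1. *There is a set $\mathcal I$ of $N-o(N)$ indices such that, uniformly over distinct $i,j\in\mathcal I$, the law of $(z_i^k,z_j^k,g_i,g_j)$ is within $o(1)$ of a centered Gaussian law in the quadratic Wasserstein distance. Under that law the first pair has the covariance of $(z_i^k,z_j^k)$, and the second pair is standard and independent of the first.*
2. *For every deterministic diffuse $H$, we have $\mathbb E\langle\zeta^k,H\zeta^k\rangle=o(N)$.*

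The proof is in Appendix A. Indices outside $\mathcal I$ contribute $o(N)$ to all the sums below, because the coordinates have bounded moments.

We will not need (6) to converge. We use instead the identity, valid for any matrix $\Gamma$,

$$\frac1L\sum_{k<L}(\Gamma+B)\zeta^k=\frac1L\sum_{k<L}(z^k+\Gamma\zeta^k)+\frac{z^L}{L}.\tag{7}$$

### 3.3. Descent directions and certificates

#### 3.3.1. Null space part

The failure criterion needs no assumption on the diagonal of $P^\lambda$. We write $a\vee b=\max(a,b)$.

**Proposition 1.** *Fix $\lambda$ and $\epsilon\in(0,1)$. Suppose that the off-diagonal part of $P^\lambda$ is diffuse and that*

$$\limsup_{N\to\infty}\frac1N\sum_i\lambda_{t(i)}\Psi_{\rho_{t(i)}}(P^\lambda_{ii}\vee\epsilon)<0 .\tag{8}$$

*Then recovery fails with probability tending to one.*

*Proof.* Put $\theta_i=\lambda_{t(i)}^{1/2}$, $R_i=P_{ii}^\lambda$, $\gamma_i=1-R_i$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $B=I-P^\lambda-\Gamma$. The range of $\Gamma+B$ is $\Lambda^{-1/2}\ker D$. It suffices to find $h$ in this range for which $\mathcal E(h)=\sum_i\theta_i\ell_{s_i}(h_i)$ is negative.

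*One coordinate.* For $b\ge0$, $R\in[0,1]$ and $\gamma=1-R$, consider

$$J=2\theta\,\mathbb E\ell_s(b\xi+\gamma\zeta)+\gamma R\,\mathbb E\zeta^2-b^2 .$$

We claim that some odd function $\zeta$ of $(b\xi,s)$ satisfies $\mathbb E\xi\zeta=0$ and $J\le\theta^2\Psi_\rho(R\vee\epsilon)$.

Suppose first that $\epsilon\le R<1$. Put $a=\theta\gamma/R$, choose $\sigma$ with $a\sigma r(\sigma)=b$, and take $\zeta=-(\theta/R)(w_\sigma-\omega\xi)$. Then $b\xi+\gamma\zeta=a(\sigma\xi-w_\sigma)$, and $\ell_s$ of this variable equals its product with $w_\sigma$. Consequently

$$J=2\theta b\omega-b^2-\theta^2\gamma e/R\le\theta^2(q-e/R)\le\theta^2\Psi_\rho(R).$$

For $R=1$, take $\zeta=0$. For $R<\epsilon$, keep the variable $\gamma\zeta$ that was used for $R=\epsilon$, which can only decrease $J$. This proves the claim.

*Smoothing.* Fix $\delta>0$. Approximate $\zeta$ in $L^2$ by

$$\phi(b\xi,g_1)-b\xi\,\mathbb E\partial_z\phi(b\xi,g_1),\tag{9}$$

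where $\phi\in C_c^\infty(\mathbb R^2)$ is odd. For fixed $\phi$, the resulting $J$ is continuous in $(b,R)$. For large $b$, the choice $\phi=0$ already satisfies the claimed bound. By compactness there is a finite family of functions $\phi$ such that, for every block and every $(b,R)$, one member gives $J\le\theta^2\Psi_\rho(R\vee\epsilon)+\delta$. The $L^2$ norm of (9) is at most $\|\phi\|_\infty$, since the subtraction is an orthogonal projection.

*Iteration.* In (6), choose $\phi_{ik}$ from this family according to $t(i)$, $R_i$ and $b^2=\mathbb E(z_i^k)^2$. Put

$$f_{ik}(z,g_i)=\phi_{ik}(z,g_i)-z\,\mathbb E\partial_z\phi_{ik}(z_i^k,g_i).$$

We have $(B^2)_{ii}=\gamma_iR_i$, and $(B^2)_{ij}=(1-\gamma_i-\gamma_j)B_{ij}$ for $i\ne j$. Lemma 1 therefore gives

$$\mathbb E\|z^{k+1}\|^2=\sum_i\gamma_iR_i\,\mathbb E(\zeta_i^k)^2+o(N)\le CN+o(N),$$

where $C$ does not depend on $k$. If $\delta$ is small, (8) and Lemma 1(1) give a constant $c>0$, also independent of $k$, such that

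$$2\,\mathbb E\mathcal E(z^k+\Gamma\zeta^k)\le-cN+\mathbb E\|z^k\|^2-\mathbb E\|z^{k+1}\|^2+o(N).$$

Let $h$ be the vector in (7). The last inequality telescopes and $\mathcal E$ is sublinear, so

$$\mathbb E\mathcal E(h)\le-cN/2+C'N/L+o(N).$$

Fix $L$ so large that this is at most $-cN/4$ for large $N$.

Finally, $\mathcal E(h)/N$ concentrates about its mean. To see this, write $\ell_{s_i}(h_i)=s_ih_i+(1-s_i^2)|h_i|$ and replace the two step functions of $g_i$ by bounded Lipschitz approximations. By Cauchy–Schwarz, the $L^1$ error is an arbitrarily small multiple of $N$. The modified sum has variance $O(N)$ by the Gaussian Poincaré inequality. ∎

#### 3.3.2. Row space part

For a sign vector $s'$ and $\eta>0$, let $\mathcal B(s')$ be the set of $w\in\mathbb R^N$ that agree with $s'$ on its support and satisfy $|w_i|\le1-\eta$ elsewhere.

**Proposition 2.** *Let $D$ be regular with $\Phi_D(\boldsymbol\rho)>0$. There are $\eta>0$ and $\rho_t'\in(\rho_t,1)$ such that signs $s'$ of densities $\rho_t'$ satisfy*

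$$\mathbb E\operatorname{dist}(V,\mathcal B(s'))^2=o(N).$$

*Proof.* *The variance map.* Let $G_t=R_t/\lambda_t$, let $E_s$ be the coordinate projection onto block $s$, and write $\partial_s=\partial/\partial\lambda_s$. We have $\partial_sG^\lambda=-G^\lambda E_sG^\lambda$. Hence all derivatives of $G^\lambda$ are bounded in operator norm, locally uniformly in $\lambda$.

It follows that $G_t$ is smooth. Taking difference quotients in (A1) shows that $G^\lambda E_sG^\lambda+[\partial_sG_t]$ is diffuse. Taking traces against $E_t$ gives $\nu_t\partial_sG_t=\nu_s\partial_tG_s$.

The matrix $B=G^\lambda[1/G_t]-I$ is diffuse, and $I+B$ has range $V$. Expanding the product shows that, for $u\in\mathbb R^T$,

$$B[u_t]B^{\rm T}-[(Su)_t]\ \text{ is diffuse},\qquad S_{ts}=-\frac{\partial_sG_t}{G_s^2}-\delta_{ts}.\tag{10}$$

The entries of $S$ are nonnegative because $BE_sB^{\rm T}\succeq0$.

*Choice of $\lambda$.* Since $F(\lambda)\ge\Phi_D\sum_t\nu_t\lambda_t$, the function $F(\lambda)-\sum_t\nu_t\ln\lambda_t$ attains its minimum in $(0,\infty)^T$. Fix a minimizer. We can write

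$$F(\lambda)=\sum_t\nu_t\max_q\{\lambda_tq-e_{\rho_t}(q)/G_t(\lambda)\}.$$

The maximizers $q_t$ are unique, so we may differentiate with them held fixed. Let $\sigma_t,\omega_t,e_t$ be the corresponding parameters. Stationarity and the symmetry above give

$$\omega_t^2-(Se)_t=\nu_t^{-1}\partial_tF=\lambda_t^{-1}>0\qquad\text{for every }t.\tag{11}$$

These strict inequalities persist if we increase $\rho_t$ slightly to $\rho_t'$ and multiply $w_{\sigma_t}$ by $1-\eta$ off the support. They also persist if we then replace this variable by an odd function $\phi_t(\xi,g_1)\in C_c^\infty$ within an arbitrarily small $L^2$ distance $\delta$. From now on $\omega_t=\mathbb E\xi\phi_t$ and $e_t=\mathbb E\phi_t^2-\omega_t^2$. Thus $\omega_t>0$ and $(Se)_t\le\omega_t^2$.

For $0\le v\le\omega_t^2$ and an independent standard normal $\xi'$, put

$$\phi_{t,v}(z,g_1)=\mathbb E_{\xi'}\,\phi_t\Big(\big(z+\sqrt{\omega_t^2-v}\,\xi'\big)/\omega_t,\ g_1\Big).$$

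Let $z\sim\mathcal N(0,v)$ be independent of $g_1$. Integration by parts and Jensen's inequality give

$$\mathbb E\partial_z\phi_{t,v}=1,\qquad u_t(v):=\mathbb E(\phi_{t,v}-z)^2\le e_t .$$

By Jensen's inequality again, $\phi_{t,v}$ is within $L^2$ distance $\delta$ of the corresponding coordinate constraint of $\mathcal B(s')$.

*Iteration.* Define $v^0=0$, $u_t^k=u_t(v_t^k)$ and $v^{k+1}=Su^k$. Then $v_t^k\le\omega_t^2$ for all $k$. For $i$ in block $t$, use in (6) the function

$$f_{ik}=\phi_{t,v_t^k}-m_{ik}z,\qquad m_{ik}=\mathbb E\partial_z\phi_{t,v_t^k}(z_i^k,g_i).$$

We show by induction that $\operatorname{Cov}(z^k)-[v_t^k]$ is diffuse. This is trivial for $k=0$. Assume it for $k$, and put $H=\operatorname{Cov}(\zeta^k)-[u_t^k]$, which is bounded by the Poincaré inequality.

After removing $o(N)$ further indices from $\mathcal I$, Lemma 1(1) gives $m_{ik}\to1$ and $H_{ij}\to0$ uniformly over $i,j\in\mathcal I$. The rows and columns of $H$ have bounded Euclidean norms, so $H$ is diffuse. We can therefore apply Lemma 1(2) to $H$ itself:

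$$\|H\|_{\rm F}^2=\mathbb E\langle\zeta^k,H\zeta^k\rangle-\sum_iH_{ii}u^k_{t(i)}=o(N).$$

Thus $BHB^{\rm T}$ is diffuse, and (10) completes the induction.

Now take $\Gamma=I$ in (7). The left side lies in $V$, and

$$z_i^k+\zeta_i^k=\phi_{t,v_t^k}(z_i^k,g_i)+(1-m_{ik})z_i^k .$$

Since $\mathcal B(s')$ is convex,

$$\limsup_{N\to\infty} N^{-1}\mathbb E\operatorname{dist}(V,\mathcal B(s'))^2\le\big(\delta+L^{-1}\max_t\omega_t\big)^2 .$$

Let $L\to\infty$ and then $\delta\to0$. ∎

#### 3.3.3. From mean-square accuracy to exact recovery

We adapt the strategy of [10]. The following lemma is proved in Appendix B.

**Lemma 2.** *Assume (A2). Let $d(g)\in\mathbb R^N$ be odd and Lipschitz, with a constant independent of $N$. If $\mathbb E\|d\|^2=o(N)$, then $\min_{v\in V}\|d-v\|_\infty\to0$ in probability.*

**Proposition 3.** *Under (A2), the conclusion of Proposition 2 implies that recovery at densities $\rho_t$ succeeds with probability tending to one.*

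*Proof.* Let $U$ be the support of $s'$. Let $\mathcal B_0$ be the set of vectors that vanish on $U$ and are bounded by $1-\eta$ elsewhere. Choose an odd Lipschitz function $\chi:\mathbb R\to[-1,1]$ with $\kappa=\mathbb E|\chi(g_1)|>1-\eta$. With $g$ independent of $U$, put $a_i=\chi(g_i)\mathbf 1_{i\in U}$.

Let $d$ be the element of least norm in $(I-P)(a+\mathcal B_0)$. It is obtained by subtracting from $(I-P)a$ its projection onto the symmetric convex set $(I-P)\mathcal B_0$. Given $U$, it is therefore odd and Lipschitz in $g$.

We repeatedly use the fact that a centered variable in $[-1,1]$ is dominated by a uniform sign in the convex order. Since $\|d\|^2$ is convex in $a$, Proposition 2 gives $\mathbb E\|d\|^2=o(N)$.

Let $\mathcal K=\{h\in\ker D:\|h\|_1\le1\}$. Write $d=(I-P)w$ with $w\in a+\mathcal B_0$. For $h\in\mathcal K$,

$$\langle a,h\rangle-(1-\eta)\|h_{U^c}\|_1\le\langle w,h\rangle=\langle d,h\rangle\le\min_{v\in V}\|d-v\|_\infty .$$

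The supremum of the left side over $\mathcal K$ lies in $[0,1]$. By Lemma 2, applied conditionally on $U$, its expectation tends to zero. Condition on the signs $\varepsilon_i$ of the $a_i$ and use Jensen's inequality. With $\beta=(1-\eta)/\kappa<1$, we get

$$\mathbb E\sup_{h\in\mathcal K}\Big\{\sum_{i\in U}\varepsilon_ih_i-\beta\|h_{U^c}\|_1\Big\}\to0 .\tag{12}$$

Obtain the support $A$ of $s$ by keeping each $i\in U$ independently with probability $p_i=\rho_{t(i)}/\rho'_{t(i)}\le1-c$. Averaging (12) over the signs on $U\setminus A$, and using $\mathcal K=-\mathcal K$, gives

$$\ell_s(h)\ge(1-\beta)\|h_{A^c}\|_1-o_{\mathbb P}(1)\qquad\text{uniformly on }\mathcal K.\tag{13}$$

The contraction principle [19, Lemma 5] states that replacing $h_i$ by a 1-Lipschitz function of $h_i$ in the sign sum does not increase an expected supremum of the form (12). So we may replace $h_i$ there by $|h_i|$. By the convex order, we may then replace $\varepsilon_i$ by $\mathbf 1_{i\in A}-p_i$. This gives

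$$c\|h_A\|_1\le\|h_{A^c}\|_1+o_{\mathbb P}(1)\qquad\text{uniformly on }\mathcal K .$$

Hence $\|h_{A^c}\|_1\ge c/(1+c)-o_{\mathbb P}(1)$ whenever $h\in\ker D$ and $\|h\|_1=1$. By (13), $\ell_s$ is positive on all such $h$ with probability tending to one. ∎

### 3.4. Critical condition for ℓ₁-recovery

*Proof of Theorem 1.* Part 1 follows from Propositions 2 and 3. For part 2, choose $\lambda$ with $F(\lambda)<0$ and take $\epsilon<\min_tR_t(\lambda)$. Then (A1) implies (8), and Proposition 1 applies.

For part 3, monotonicity follows from that of $\psi$. It remains to show that, for $\mu<\mu'$, the inequality $\Phi_D(\mu'\boldsymbol\rho)\ge0$ forces $\Phi_D(\mu\boldsymbol\rho)>0$. Normalize $\max_t\lambda_t=1$ and put $Y=\sum_{\rho_t>0}\nu_t/G_t$.

For $\rho_t>0$, the continuous function $\psi_{\mu\rho_t}-\psi_{\mu'\rho_t}$ is bounded below on $[0,1]$ by some $\delta>0$. So the function $F$ of the profile $\mu\boldsymbol\rho$ satisfies $F\ge\delta Y$. Now take a block with $\lambda_t=1$. If $\rho_t>0$, then $Y\ge\nu_t$. If $\rho_t=0$, then $F\ge\nu_t\Psi_0(c_0)-Y$. In both cases $F$ is bounded below by a positive constant independent of $\lambda$. ∎

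## 4. Case studies

### 4.1. Uniform density

The next result needs no block structure. Its incoherence hypothesis holds, for example, whenever $\max_{i\ne j}|P_{ij}|\to0$.

**Theorem 2.** *Suppose that $M/N\to\alpha\in(0,1)$, that the off-diagonal part of $P$ is diffuse, and that all entries have the same density $\rho$. Put $\mathcal V_N=N^{-1}\sum_i(P_{ii}-\alpha)^2$. The following hold with probability tending to one.*

1. *Recovery fails for every $\rho>\rho_{\rm DT}(\alpha)$.*
2. *If $\liminf\mathcal V_N>0$, it already fails for some $\rho<\rho_{\rm DT}(\alpha)$.*
3. *If $\mathcal V_N\to0$ and (A2) holds, it succeeds for every $\rho<\rho_{\rm DT}(\alpha)$.*

Thus, at uniform density, neither spatial coupling nor blockwise weighting of a Gaussian matrix can improve on the Donoho–Tanner curve. Under (A2), equal leverage scores are necessary and sufficient for attaining it.

*Proof.* Part 3 is Theorem 1 with $T=1$.

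For the other parts, let $\rho=\rho_{\rm DT}(\alpha)$. Let $q_*$ be the point at which $e_\rho(q_*)=\alpha q_*$ and $e_\rho'(q_*)=\alpha$, and put $m=q_*/\alpha$. We prove the tangent inequality

$$\Psi_\rho(R)<m(R-\alpha)\qquad(0<R\le1,\ R\ne\alpha).\tag{14}$$

Extend $e_\rho$ affinely to $q<\rho$, and put $\Delta(q)=e_\rho(q)-(q+q_*)^2/(4m)$. Then $\Delta(q_*)=\Delta'(q_*)=0$, and $\Delta''$ is nondecreasing by (3). By Taylor's formula, $\Delta(q)/(q-q_*)^2$ is nondecreasing.

Consider the point $q_0=2m\rho-q_*$. Convexity gives $\alpha q_*\ge\rho+\rho(q_*-\rho)$, and $\alpha\ge\rho$. Hence $\alpha(\rho+q_*)\ge\rho+\rho q_*\ge2\rho q_*$, which says that $q_0\le\rho$. Therefore

$$\Delta(q_0)=\rho\{1-\rho-m(\alpha-\rho)\}=\rho(1-\rho)\{1-2\mathrm Q(\tau)q_*/\alpha\}>0,$$

because $\alpha\ge2\mathrm Q(\tau)$ and $q_*<1$. So $\Delta>0$ on $[\rho,1]\setminus\{q_*\}$. For every $q\in[\rho,1]$ it follows that

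$$q-\frac{e_\rho(q)}R\le q-\frac{(q+q_*)^2}{4mR}\le m(R-\alpha).$$

Equality throughout requires $q=q_*$ and $R=\alpha$. This proves (14).

Since $\Psi_\rho(\epsilon)\to-\infty$ as $\epsilon\to0$, we can fix $\epsilon$ so small that $\Psi_\rho(R\vee\epsilon)<m(R-\alpha)$ for all $R\in[0,1]\setminus\{\alpha\}$. Now use $\sum_iP_{ii}=M$. The left side of (8), with $\Lambda=I$, is at most zero. It is strictly negative if $\liminf\mathcal V_N>0$.

On $[\epsilon,1]$, the function $\Psi_\rho$ is uniformly continuous and strictly decreasing in $\rho$. Proposition 1 therefore gives parts 1 and 2. ∎

### 4.2. Concatenated orthogonal matrices

For the unions of $T\ge2$ bases described in Section 2, formula (5) becomes the convex program

$$\Phi_{\rm O}(\boldsymbol\rho)=\min\Big\{\sum_t\psi_{\rho_t}(R_t):\ R_t\ge0,\ \sum_tR_t=1\Big\}.\tag{15}$$

**Theorem 3.** *All these unions have the same critical surface $\Phi_{\rm O}=0$. It consists of the profiles for which there are $\sigma_t\in(0,\infty)$ satisfying*

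$$\sum_tr_t=1,\qquad q_1=\dots=q_T=\sum_te_t .\tag{16}$$

*Moreover, $\Phi_{\rm O}(\boldsymbol\rho)>0$ for every non-constant profile of mean $\rho_{\rm DT}(1/T)$. So every non-uniform profile has a critical density strictly above the Donoho–Tanner value.*

*Proof.* Suppose that $\Phi_{\rm O}=0$, and let $R$ be a minimizer in (15). The derivative $\psi_{\rho_t}'(R_t)$ is the maximizer $q_t$ in the definition of $\psi$. Hence there is a multiplier $q$ with $q_t\ge q$, and with equality whenever $R_t>0$. The value of (15) is $q-\sum_te_t=0$.

Suppose that $R_t\le\rho_t$ for some $t$. Then $q\le q_t=\rho_t=e_t$, so $e_s=0$ for every $s\ne t$. This forces $R_s=0$ for those $s$, and hence $R_t=1$, a contradiction. Thus $\rho_t<R_t=r_t<1$ for all $t$, which gives (16). The converse follows from convexity.

Next we show that $e_\rho(q)$ is strictly concave in $\rho\in[0,q]$ when $q<1$. Put $W(q)=q-e_0(q)$ and $x=(1-q)/(1-\rho)$. Then $q-e_\rho(q)=(1-\rho)^2W(1-x)$. Its second derivative in $\rho$ is $2W+2xW'+x^2W''$, with $W$ and its derivatives evaluated at $1-x$. Here

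$$W'=\mathbb P(|\xi|<\tau)\ge\mathbb E(1-\xi^2/\tau^2)_+=x,\qquad W''\ge-3/2 .$$

So the second derivative is positive.

Let $\bar\rho=\rho_{\rm DT}(1/T)$ and let $q_*$ be as in Section 4.1. We have $\rho_t\le T\bar\rho\le Te_{\bar\rho}(q_*)=q_*$. For a non-constant profile of mean $\bar\rho$, it follows that

$$\Phi_{\rm O}\ge q_*-\sum_te_{\rho_t}(q_*)>q_*-Te_{\bar\rho}(q_*)=0 .\qquad∎$$

We compare this with [1, Section 3.4]. With $\hat\chi_t=\sigma_t^2$, the quantity $2(1-\rho_t)\mathrm G(\hat\chi_t)+\rho_t(\hat\chi_t+1)$ used there equals $e_t+r_t^2\sigma_t^2$. After the matrix inverse is cleared, the replica equations for $T\ge3$ become $\sum_tr_t=1$ and

$$(1-2r_t)e_t+r_t^2\sum_se_s=(1-r_t)^2(e_t+r_t^2\sigma_t^2).$$

This simplifies to $q_t=\sum_se_s$. The prediction is therefore exact for $T\ge3$, and it holds for deterministic bases as well.

For $T=2$, the calculation in [1] imposes $R_1=R_2=1/2$, which need not minimize (15). For the localized profile $(2\rho,0)$ it gives $\rho=0.2267$. Numerical evaluation of (15) gives $R_1\approx0.52$ and $\rho\approx0.2263$. The experiments in [1] gave $0.2264$.

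### 4.3. Optimality of the concatenation

A dictionary can be tuned to a known profile. If the assignment of densities to blocks is unknown, no regular dictionary does better than a union of bases.

**Theorem 4.** *Let $D$ be any regular dictionary with $T\ge2$ blocks of $M$ columns each. If $\Phi_{\rm O}(\boldsymbol\rho)<0$, then $\Phi_D$ is negative at some permutation of $\boldsymbol\rho$.*

*Proof.* Since $\Phi_{\rm O}(0)>0$, there is $\mu\in(0,1)$ with $\Phi_{\rm O}(\mu\boldsymbol\rho)=0$. Take the solution of (16) for this profile, with common value $q$. Put $b_t=\psi_{\mu\rho_t}(r_t)$, so that $\sum_tb_t=0$.

At fixed $q$, the parameter $\tau$ increases with the density, because $1-q=(1-\rho)\mathbb E(1-\xi^2/\tau^2)_+$. The quantity

$$r=1-\frac{1-q}{\mathbb E[\,1-\xi^2/\tau^2\mid|\xi|<\tau\,]}$$

then increases strictly, since the conditional law of $|\xi|/\tau$ decreases stochastically. Hence $\sigma\omega=\sigma^2(1-r)$ decreases. By (4), the inequalities $b_s<0<b_t$ imply $\rho_s>\rho_t$.

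Let

$$\mathcal L(\lambda)=\lim_{N\to\infty} M^{-1}\ln\frac{\det(D\Lambda D^{\rm T})}{\det(DD^{\rm T})}.$$

This function is concave. By (2), $\lambda_t\partial_t\mathcal L=R_t(\lambda)$, and these numbers sum to one. For a large constant $X$, maximize

$$K(a,x)=\sum_ta_tx_t-\mathcal L\big((a_t\exp x_t)_t\big)$$

over all $x\in[0,X]^T$ and all permutations $a$ of $(r_t)$. Permute $\boldsymbol\rho$ and $b$ in the same way as the maximizing $a$. Put $\lambda_t=a_t\exp x_t$ and $R_t=R_t(\lambda)$.

Optimality in $x$ gives $R_t\ge a_t$ when $x_t<X$, and $R_t\le a_t$ when $x_t>0$.

The function $K$ is convex in $a$, as in Gurvits's argument for the log-concavity of capacity [20]. Its gradient in $a$ is $y_t=x_t-R_t/a_t$. No transposition of $a$ increases $K$, so $y_s<y_t$ implies $a_s\le a_t$. By the preceding paragraph, $x_s<x_t$ implies $y_s<y_t$. We conclude that

$$x_s<x_t\ \Longrightarrow\ \rho_s\le\rho_t .$$

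Thus $x$ is at least as large on every block with $b_t<0$ as on every block with $b_t>0$. This gives $\sum_tb_t\exp x_t\le0$.

Moreover, the maximum of $x$ is attained on a block of greatest density. On that block, $\psi_{\rho_t}(a_t)\le b_t-\delta$ for some $\delta>0$ independent of $X$. On all blocks, $\psi_{\rho_t}(a_t)\le b_t$. Therefore

$$\sum_t\lambda_t\Psi_{\rho_t}(a_t)\le-\delta\exp(\max_tx_t).$$

If $R=a$, this proves that $F(\lambda)<0$. Otherwise $R_t<a_t$ for some $t$, so $\max_tx_t=X$. Replacing $a_t$ by $R_t$ in the argument of $\Psi$ does not increase the terms with $x_t>0$. It increases each remaining term by at most $2$. Hence $TF(\lambda)\le2T-\delta\exp X$, which is negative for large $X$. ∎

## 5. Summary

For a regular dictionary, the typical $\ell_1$-recovery limit is the zero of the variational expression (5), which involves only the leverage scores of the rescaled blocks. The Donoho–Tanner curve is its one-block case. At uniform density, that curve is an upper limit for all incoherent dictionaries. At non-uniform densities, concatenated orthogonal matrices exceed it, and they are optimal among regular dictionaries when the order of the densities is unknown.

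The two-sided formula assumes symmetric random signs and a fixed number of blocks. We have not treated growing numbers of blocks, noise or coherent dictionaries.

## Appendix A. Proof of Lemma 1

We use two standard facts about Lipschitz functions of a standard Gaussian vector; see [17, 21]:

$$\mathbb E|f-\mathbb Ef|^p\le C_p\,\mathbb E\|\nabla f\|^p,\qquad \operatorname{Cov}(f_1,f_2)=\int_0^1\mathbb E\langle\nabla f_1(g_\vartheta),\nabla f_2(g)\rangle\,d\vartheta .\tag{17}$$

Here $g_\vartheta=\vartheta g+\sqrt{1-\vartheta^2}\,g'$, with $g'$ an independent copy of $g$. A tilde denotes evaluation at $g_\vartheta$. All estimates below are uniform in $\vartheta$. The symbol $\circ$ denotes the entrywise product.

Call a random diagonal matrix *admissible* if its entries are bounded and its diagonal is a Lipschitz function of the underlying Gaussian vector, with constants independent of $N$. Consider a product of fixed length

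$$X=B_0\Delta_1B_1\cdots\Delta_mB_m,$$

where the $B_k$ are deterministic and bounded and the $\Delta_k$ are admissible. Write $X=X_k^-\Delta_kX_k^+$.

**(a)** *If, for each $k$, one of $X_k^-$ and $X_k^+$ is diffuse, then $X-\mathbb EX$ is diffuse.*

Differentiation gives

$$\|\nabla X_{ij}\|^2\le C\sum_k\big((X_k^-\circ X_k^-)(X_k^+\circ X_k^+)\big)_{ij}.$$

For any matrix $Y$ we have $\|Y\circ Y\|\le\|Y\|^2$. So, in each product on the right, one factor has bounded operator norm and the other has expected squared Frobenius norm $o(N)$. Apply (17) with $p=4$ and sum over $i,j$.

**(b)** *If every $B_k$ is diffuse and every $\Delta_k$ has mean zero, then $X$ is diffuse.*

We use induction on $m$. By (a), it suffices to prove that $\|\mathbb EX\|_{\rm F}^2=o(N)$. Write $X=B_0\Delta_1Y$, and $Y=Y_k^-\Delta_kY_k^+$ for $k\ge2$. Let $J_k$ be the Jacobian of the diagonal of $\Delta_k$. The covariance formula gives

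$$\mathbb E\Delta_1Y=\sum_{k\ge2}\int_0^1\mathbb E\big[\big((\tilde J_1J_k^{\rm T})\circ Y_k^-\big)Y_k^+\big]\,d\vartheta .$$

The matrix $\tilde J_1J_k^{\rm T}$ is bounded, so the fourth powers of its entries sum to $O(N)$. The matrix $Y_k^-$ is diffuse by induction. By Cauchy–Schwarz, their entrywise product has expected squared Frobenius norm $o(N)$. This proves (b).

We return to (6). Oddness and the Lipschitz bounds follow by induction. In particular, all coordinates are centered and have bounded moments. The matrices $\Delta_k=\operatorname{diag}(\partial_zf_{ik})$ and $U_k=\operatorname{diag}(\partial_gf_{ik})$ are admissible, and $\mathbb E\Delta_k=0$. The Jacobians of $z^k$ and $\zeta^k$ are

$$Z=\sum_{j<k}B\Delta_{k-1}B\cdots\Delta_{j+1}B\,U_j,\qquad J=U_k+\Delta_kZ .$$

By (b), $Z$ is diffuse. Likewise, $HJ$ is diffuse for every deterministic diffuse $H$.

Expand $\tilde ZZ^{\rm T}$ and $Z(H\tilde J)^{\rm T}$, treating the two adjacent $U$ factors as one admissible matrix. At every diagonal factor, the product on at least one side is of the type in (b). By (a), both matrices differ from their means by diffuse matrices.

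*Part 1.* Put $x=(z^k,g)$ and $\mathcal T=\int_0^1\widetilde{\nabla x}\,(\nabla x)^{\rm T}d\vartheta$. By (17),

$$\mathbb E\,x_af(x)=\sum_b\mathbb E\,\mathcal T_{ab}\,\partial_bf(x).$$

We have just shown that $\mathcal T-\Sigma$ is diffuse, where $\Sigma=\operatorname{Cov}(z^k)\oplus I$. Hence, outside $o(N)$ indices, the expected fourth-power sums of the associated rows of $\mathcal T-\Sigma$ tend to zero uniformly.

Let $x'\sim\mathcal N(0,\Sigma)$ be independent of $x$. Let $f$ be a smooth function, with bounded derivatives, of the four coordinates in question. Then

$$\frac d{du}\,\mathbb Ef\big(\sqrt u\,x+\sqrt{1-u}\,x'\big)=\frac12\sum_{a,b}\mathbb E\big[(\mathcal T-\Sigma)_{ab}\,\partial_a\partial_bf\big]=o(1).$$

Together with the moment bounds, this gives the Wasserstein approximation.

*Part 2.* By (17),

$$\mathbb E\langle\zeta^k,H\zeta^k\rangle=\int_0^1\sum_i\mathbb E\Big[(U_k)_{ii}(H\tilde J)_{ii}+(\Delta_k)_{ii}\big(Z(H\tilde J)^{\rm T}\big)_{ii}\Big]d\vartheta .$$

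The first terms sum to $o(N)$ because $H\tilde J$ is diffuse. The second terms sum to $o(N)$ because $\Delta_k$ is centered and $Z(H\tilde J)^{\rm T}$ has diffuse fluctuations. ∎

## Appendix B. Proof of Lemma 2

We use iterated truncation, as in [18, 22]. Put $B=P\operatorname{diag}(P_{jj})^{-1}-I$. By (A2), $\|B\|\le C$ and $\sum_jB_{ij}^4\le C/N$ for every $i$. The range of $I+B$ is $V$.

Fix $\eta>0$, and let $\Theta_j$ be coordinatewise soft thresholding at level $\eta_j=2^{-j}\eta$. Define $d^0=d$ and $d^{j+1}=-B\Theta_j(d^j)$. Then

$$d-\sum_{j<n}(I+B)\Theta_j(d^j)=\sum_{j<n}\big(d^j-\Theta_j(d^j)\big)+d^n .$$

If $\|d^n\|_\infty\le\eta_n$, the right side has supremum norm at most $2\eta$. It therefore suffices to find $n$ with $Np_n\to0$, where

$$p_j=N^{-1}\sum_i\mathbb P(|d_i^j|>\eta_j/2).$$

Each $d^j$ is odd and Lipschitz, with constant $K_j\le C^{j+1}$. Let $\chi_j:\mathbb R\to[0,1]$ be a $(2/\eta_j)$-Lipschitz function that vanishes for $|x|\le\eta_j/2$ and equals one for $|x|\ge\eta_j$. Put $Y_j=N^{-1/2}\|\chi_j(d^j)\|_2$. By Cauchy–Schwarz,

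$$\|\nabla d_i^{j+1}\|^2\le K_j^2\sum_lB_{il}^2\,\mathbf 1_{\{|d_l^j|\ge\eta_j\}}\le CK_j^2Y_j .$$

The variable $Y_j$ has mean at most $\sqrt{p_j}$ and Lipschitz constant at most $2K_j/(\eta_j\sqrt N)$. Applying (17) with $p=8$ and then with $p=4$ gives

$$\mathbb E|d_i^{j+1}|^8\le CK_j^8\big(p_j^2+K_j^4\eta_j^{-4}N^{-2}\big).$$

By Markov's inequality, there is $\theta\ge2$, independent of $j$ and $N$, such that

$$p_{j+1}\le\theta^{j+1}(p_j^2+N^{-2}).\tag{18}$$

The numbers $a_j=2\theta^{j+2}(p_j\vee N^{-1})$ therefore satisfy $a_{j+1}\le a_j^2\vee(2\theta^{j+3}/N)$. Since $\mathbb E\|d\|^2=o(N)$, we have $a_0\to0$. After $O(\ln\ln N)$ steps, $a_j\le N^{-1+o(1)}$. One more use of (18) gives $p_{j+1}\le N^{-2+o(1)}$, as required. ∎

## References

[1] Y. Kabashima, M. Vehkaperä and S. Chatterjee, Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices, arXiv:1208.4696.

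[2] D. L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, *Discrete Comput. Geom.* 35 (2006) 617.

[3] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22 (2009) 1.

[4] D. L. Donoho and J. Tanner, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing, *Phil. Trans. R. Soc. A* 367 (2009) 4273.

[5] M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25 (2015) 753.

[6] S. Oymak and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, *Inf. Inference* 7 (2018) 337.

[7] R. Dudeja, Y. M. Lu and S. Sen, Universality of approximate message passing with semirandom matrices, *Ann. Probab.* 51 (2023) 1616.

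[8] T. Wang, X. Zhong and Z. Fan, Universality of approximate message passing algorithms and tensor networks, *Ann. Appl. Probab.* 34 (2024).

[9] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[11] M. Vehkaperä, Y. Kabashima, S. Chatterjee, E. Aurell, M. Skoglund and L. Rasmussen, Analysis of sparse representations using bi-orthogonal dictionaries, arXiv:1204.4065.

[12] M. B. McCoy and J. A. Tropp, Sharp recovery bounds for convex demixing, with applications, arXiv:1205.1580; The achievable performance of convex demixing, arXiv:1309.7478.

[13] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová, Statistical-physics-based reconstruction in compressed sensing, *Phys. Rev. X* 2 (2012) 021005.

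[14] A. Javanmard and A. Montanari, Subsampling at information theoretically optimal rates, arXiv:1202.2525.

[15] M. Opper and O. Winther, Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling, *Phys. Rev. E* 64 (2001) 056131.

[16] J. Ma and L. Ping, Orthogonal AMP, *IEEE Access* 5 (2017) 2020.

[17] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Related Fields* 143 (2009) 1.

[18] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inf. Theory* 56 (2010) 3491.

[19] R. Meir and T. Zhang, Generalization error bounds for Bayesian mixture algorithms, *J. Mach. Learn. Res.* 4 (2003) 839.

[20] L. Gurvits, On multivariate Newton-like inequalities, in *Advances in Combinatorial Mathematics*, Springer, 2009.

[21] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Lecture Notes in Mathematics* 1206, Springer, 1986.

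[22] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.
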